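# A SHORT PROOF OF THE L'ECUYER–YIN MEAN SQUARE ERROR BOUND, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of L'Ecuyer and Yin bounds the mean square error of a stochastic gradient algorithm whose bias and variance are bounded by powers of the iteration number. As printed, the theorem is false, even as a statement about orders. A short proof of a corrected version is given. The claimed order is obtained after adding one condition on the gradient at infinity. No convexity, Lipschitz continuity of the gradient, or noise moment above the second is needed. If the normalized squared noise is also uniformly integrable, the claimed inequality holds with a smaller numerical factor in the variance term, an explicit shift of the smallest Hessian eigenvalue, and a larger remainder. Counterexamples show that neither added condition can be dropped and that the shift is exact. The proof uses one explicit Lyapunov function and a scalar recursion.

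**Key words.** stochastic optimization, stochastic approximation, biased gradient estimate, rate of convergence, Lyapunov function

**AMS subject classifications.** 62L20, 93E25

## 1. Introduction, Motivation, and Examples.

Consider a differentiable cost function $\alpha$ on $\mathbb R^r$, with gradient $g$ and a unique minimizer, which we place at the origin. The stochastic approximation (SA) algorithm is

$$\theta_{n+1}=\theta_n-a_n\psi_n,\qquad a_n=n^{-\gamma},\tag{1.1}$$

where $\psi_n$ estimates $g(\theta_n)$, with bias at most $K_\beta n^{-\beta}$ and variance at most $K_\delta n^{-\delta}$. Let $\lambda>0$ be the smallest eigenvalue of the Hessian at the origin, and put $\kappa=(2\beta)\wedge(\gamma+\delta)$, where $\wedge$ denotes the minimum. Theorem 3.1 of L'Ecuyer and Yin [8], on which their analysis of computing budgets rests, asserts that

$$E\|\theta_{n+1}\|^2\le \frac{K_\beta^2}{\lambda^2}\,n^{-2\beta}+\frac{3K_\delta}{2\lambda}\,n^{-\gamma-\delta}+O(n^{-\kappa-1})=O(n^{-\kappa}).\tag{1.2}$$

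Its hypotheses are (A0)–(A5) of Section 2 and, when $\gamma=1$, the inequality $\lambda>\max\{\beta,(1+\delta)/2\}$.

This statement cannot be proved as it stands.

EXAMPLE 1.1. Let $r=1$, $g(\theta)=2\theta e^{-\theta^4}$, $\theta_1=0$, and $\psi_n=g(\theta_n)+\xi_n$, with independent standard normal $\xi_n$. All the hypotheses hold with $\lambda=2$, $\beta=1$, $\delta=0$, and any $\gamma\in(1/2,1]$. Yet the mean square error (MSE) is not $O(n^{-p})$ for any $p>0$, because the first step can reach a region where the gradient is too small to bring the iterate back. The computation is in Appendix 2. □

The proof in [8] replaces $E[\theta_n\cdot g(\theta_n)]$ by its linearization, with an error $o(E\|\theta_n\|^2)$. Convergence of $\theta_n$ to zero does not justify this. We therefore add a condition at infinity, but assume nothing more about $\alpha$ on any bounded set.

When $\theta\cdot g(\theta)\ge L\|\theta\|^2$ everywhere, with $L>0$, the classical argument is to square (1.1) and apply the lemma of Chung [3]. Dereich and Müller-Gronbach [4] treat biased estimators under this condition. It excludes many nonconvex functions, and it puts the global constant $L$ in place of $\lambda$. Without it, Gadat and Panloup [6] and Godichon-Baggioni [7] obtain MSE bounds for unbiased estimators and $\gamma<1$, under further smoothness and moment conditions. Borkar et al. [2] find the exact asymptotic MSE for smooth mean fields and Markovian noise, through fourth-moment bounds and a functional central limit theorem. Vidyasagar [9] constructs Lyapunov functions with bounded Hessian from the flow of a twice differentiable, exponentially stable vector field.

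Our proof of the order is the classical argument with $\|\theta\|^2$ replaced by $\|\theta\|^2e^{w(\theta)}$, where $w$ is a smoothed, bounded, nondecreasing function of $\alpha(\theta)$. The closest earlier idea is that of Gadat and Panloup [6], who use $\alpha^pe^{\phi(\alpha)}$ to handle weak growth at infinity. Here the weight multiplies the squared distance and varies only on a compact annulus, so a continuous gradient and two moments suffice. For the constants, we control the linearization error by a higher moment, as in Bach and Moulines [1] and in [6]. A truncated third moment turns out to be enough. The ODE method, almost-sure convergence, summation by parts, and Gronwall's inequality, all used in [8], are not needed, and $\gamma<1$ and $\gamma=1$ are handled together.

Section 2 lists the assumptions and Section 3 states the results. Section 4 shows why the corrections are needed, and Section 5 concludes. The proofs are in Appendix 1 and the computations for the examples are in Appendix 2.

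## 2. Model Assumptions and a Lyapunov Function.

Let $\{\theta_n\}$ be adapted to a filtration $\{\mathcal F_n\}$, and let $E_n$ denote expectation given $\mathcal F_n$. This includes the Markovian setting of [8]. Write

$$\psi_n=g(\theta_n)+B_n+\xi_n,\qquad B_n=E_n\psi_n-g(\theta_n),\qquad \xi_n=\psi_n-E_n\psi_n .$$

The assumptions of [8] amount to the following.

(A0) $1/2<\gamma\le1$ and $E\|\theta_1\|^2<\infty$.

(A1) $\|B_n\|\le K_\beta n^{-\beta}$ w.p.1, where $\gamma+\beta>1$.

(A2) $E\|\xi_n\|^2\le K_\delta n^{-\delta}$, where $2\gamma+\delta>1$.

(A3) $g$ is continuous.

(A4) The origin is the only root of $g$, and solutions of $\dot\theta=-g(\theta)$ are unique. (We do not use the second part.)

(A5) $\|g(\theta)\|\le K_\alpha(1+\|\theta\|)$, and $g(\theta)=H\theta+O(\|\theta\|^2)$ near the origin. The smallest real part $\lambda$ of an eigenvalue of $H$ is positive.

Throughout, $C$ is a constant that may change from line to line. By (A5), $\|g(\theta)\|\le C\|\theta\|$, so $\theta_n$ and $\psi_n$ are square integrable by induction. If a gradient is differentiable at a point, its derivative there is symmetric [5, (8.12.2)]. Hence $\theta\cdot H\theta\ge\lambda\|\theta\|^2$.

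Define

$$\lambda_\infty=\liminf_{\|\theta\|\to\infty}\frac{\theta\cdot g(\theta)}{\|\theta\|^2}.$$

We introduce two conditions. The second is used only for the constants.

(B1) $\lambda_\infty>0$. If $\gamma=1$, then $\lambda_\infty>\kappa/2$.

(B2) The sequence $\{n^\delta\|\xi_n\|^2\}$ is uniformly integrable.

The following deterministic fact is the basis of the proof.

PROPOSITION 2.1. *Assume* (A3)–(A5), *and let $0<\mu<\lambda\wedge\lambda_\infty$. There is a smooth function $w$, zero near the origin and constant outside a ball, such that $U(\theta)=\|\theta\|^2e^{w(\theta)}$ satisfies*

$$\nabla U\cdot g\ge2\mu U\quad\text{on }\mathbb R^r.\tag{2.1}$$

## 3. An Asymptotic Bound on the MSE.

Put

$$\lambda_n=\lambda-\tfrac12\kappa\,n^{\gamma-1},\qquad q=(2\beta+1-\gamma)\wedge(\gamma+\delta).$$

Then $0<\kappa\le q\le\kappa+1-\gamma$. In particular, $q=\kappa$ when $\gamma=1$.

THEOREM 3.1. *Assume* (A0)–(A5) *and* (B1), *with $\lambda>\kappa/2$ if $\gamma=1$. Then*

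$$E\|\theta_n\|^2=O(n^{-\kappa}).\tag{3.1}$$

*If* (B2) *also holds, then*

$$E\|\theta_{n+1}\|^2\le\frac{K_\beta^2}{\lambda_n^2}\,n^{-2\beta}+\frac{K_\delta}{\lambda_n}\,n^{-\gamma-\delta}+o(n^{-q}).\tag{3.2}$$

REMARK 3.1. For $\gamma<1$, expanding $\lambda_n$ in (3.2) gives

$$E\|\theta_{n+1}\|^2\le\frac{K_\beta^2}{\lambda^2}\,n^{-2\beta}+\frac{K_\delta+o(1)}{\lambda}\,n^{-\gamma-\delta}+O(n^{-2\beta-1+\gamma}).$$

This implies (1.2) exactly as printed whenever $K_\delta>0$ and $\gamma+\delta<2\beta+1-\gamma$, which includes the balanced case $\gamma+\delta=2\beta$. For $\gamma=1$, our condition on $\lambda$ is $\lambda>\min\{\beta,(1+\delta)/2\}$, whereas [8] requires the maximum.

The rate in terms of the budget follows at once. Let $T_n$ be the cost of iteration $n$, and let $C_n=T_1+\dots+T_n$.

COROLLARY 3.2. *Under the conditions for* (3.1), *if $n^{-p}E[T_n]$ has a finite positive limit for some $p\ge0$, then $E\|\theta_{n+1}\|^2=O((E[C_n])^{-\kappa/(p+1)})$.*

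*Proof.* $E[C_n]$ is of exact order $n^{p+1}$. □

Without (B1), the bounds remain valid up to the first exit from any ball.

COROLLARY 3.3. *Fix $R>0$, and let $I_n$ be the indicator of $\{\max_{k\le n}\|\theta_k\|\le R\}$. Theorem* 3.1 *holds without* (B1) *if each $\|\theta_k\|^2$ in its conclusions is replaced by $I_k\|\theta_k\|^2$.*

## 4. Specific Setups and Examples.

Example 1.1 shows that (B1) cannot be dropped. The next three examples account for the other differences between (1.2) and Theorem 3.1. Each is one-dimensional, has a smooth, strongly convex $\alpha$, and satisfies all the hypotheses of [8, Theorem 3.1].

EXAMPLE 4.1 (the threshold in (B1)). Fix $0<\ell<1/2$, and let

$$g(\theta)=\ell\theta+(2-\ell)\tanh\theta,\tag{4.1}$$

so that $\lambda=2$ and $\lambda_\infty=\ell$. Take $\gamma=1$ and $\psi_n=g(\theta_n)$, with $\beta=1$, $\delta=0$, and thus $\kappa=1$. Let $P[\theta_1>t]=t^{-p}$ for $t\ge1$, where $2<p<1/\ell$. Then $nE\theta_n^2\to\infty$. So (3.1) can fail for every positive $\lambda_\infty$ below $\kappa/2=1/2$. □

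EXAMPLE 4.2 (the role of (B2)). Keep (4.1), $\beta=1$, and $\delta=0$. Take $\gamma<1$, $\theta_1=0$, and $B_n=0$. Let the $\xi_n$ be independent, equal to $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. Then (B1) holds and $K_\delta=1$, but

$$\liminf_n n^\gamma E\theta_n^2\ge1/(2\ell)>1.$$

The constants in (1.2) and (3.2) would be $3/4$ and $1/2$. □

EXAMPLE 4.3 (the shift of $\lambda$). Let $g(\theta)=\lambda\theta$, $\theta_1=0$, and $\psi_n=\lambda\theta_n-n^{-\beta}$, where $\beta>1-\gamma$ and $\lambda>\beta+1/2$. Take $K_\beta=1$, $K_\delta=0$, and $\delta=2\beta$. Both (B1) and (B2) hold, and

$$\theta_{n+1}^2=n^{-2\beta}/\lambda_n^2+o(n^{-q}),\qquad q=2\beta+1-\gamma.$$

Thus (3.2) is an equality. The excess over $n^{-2\beta}/\lambda^2$ is of exact order $n^{-q}$. Hence the remainder in (1.2) is too small when $\gamma<1$, and its leading constant is too small when $\gamma=1$. □

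## 5. Further remarks and conclusion.

Once (B1) is added, the MSE exponent of [8] is correct, both per iteration and per unit of budget. Under (B2) as well, the leading terms of the bound involve $\alpha$ only through $\lambda$. We do not claim that these are the weakest possible conditions; see [6] for slower growth of $\alpha$ with lighter-tailed noise. The limit distributions in [8], and its extensions to projected algorithms and to vector fields that are not gradients, are separate questions that we have not addressed.

## Appendix 1: Proofs of the theorems.

We begin with a form of Chung's lemma [3].

LEMMA A.1. *Let $c,p>0$, with $c>p$ if $\gamma=1$. Suppose that $x_n\ge0$ and $x_{n+1}\le(1-ca_n)x_n+a_ne_n$ for large $n$. If $e_n=O(n^{-p})$, then $x_n=O(n^{-p})$. The same holds with $o$ in place of $O$.*

*Proof.* There is a $c_1>0$ such that $(1+1/n)^p(1-ca_n)\le1-c_1a_n$ for large $n$. If $(n+1)^pe_n\le c_1D$ for large $n$, then $z_n=n^px_n$ eventually satisfies $z_{n+1}-D\le(1-c_1a_n)(z_n-D)$. Since $\sum a_n=\infty$, it follows that $\limsup z_n\le D$. □

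**Proof of Proposition 2.1.** Let $\rho(\theta)=2\,\theta\cdot g(\theta)/\|\theta\|^2-2\mu$ for $\theta\ne0$. For $U=\|\theta\|^2e^w$,

$$\nabla U\cdot g-2\mu U=U\,(\rho+\nabla w\cdot g).$$

The function $\rho$ is positive near the origin and near infinity, so $K=\{\theta\neq0:\rho(\theta)\le0\}$ is compact. Normalize $\alpha(0)=0$. Then $\alpha$ and $\|g\|$ are bounded away from zero on $K$. Choose a smooth $\chi$ with $\chi(0)=0$, whose derivative is nonnegative, compactly supported in $(0,\infty)$, and large enough on $\alpha(K)$. With $w=\chi(\alpha)$, we get

$$\rho+\nabla w\cdot g=\rho+\chi'(\alpha)\|g\|^2>0\qquad\text{for all }\theta\ne0.$$

This $w$ is $C^1$ and vanishes near the origin. It is constant outside a ball, because integration along rays and $\lambda_\infty>0$ give $\alpha(\theta)\to\infty$ as $\|\theta\|\to\infty$. Finally, convolve $w$ with a mollifier of small radius. This changes $\nabla w$ by a uniformly small amount, and only on a fixed compact annulus that excludes the origin. The strict inequality $\rho+\nabla w\cdot g>0$ therefore persists. □

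**Proof of Theorem 3.1.** Choose $\mu$ and $c$ with $0<c<2\mu<2(\lambda\wedge\lambda_\infty)$, and with $c>\kappa$ if $\gamma=1$. Take $U$ from Proposition 2.1, and put $m_n=E\|\theta_n\|^2$. All inequalities involving $n$ are for large $n$.

If $F$ is $C^2$ with bounded Hessian, Taylor's formula and $E_n\xi_n=0$ give

$$EF(\theta_{n+1})\le EF(\theta_n)-a_nE\big[\nabla F(\theta_n)\cdot(g(\theta_n)+B_n)\big]+a_n^2E\big[L_n\|\psi_n\|^2\big],\tag{A.1}$$

where $L_n$ is the maximum of $\|\nabla^2F\|$ on the segment $[\theta_n,\theta_{n+1}]$.

*Step 1: the order.* The function $U$ is smooth and is a multiple of $\|\theta\|^2$ outside a ball, so its Hessian is bounded. It lies between two positive multiples of $\|\theta\|^2$, and $\|\nabla U\|\le C\sqrt U$. With $\eta=(2\mu-c)/2$, we thus have

$$|\nabla U\cdot B_n|\le\eta U+Cn^{-2\beta},\qquad E\|\psi_n\|^2\le C\big(EU(\theta_n)+n^{-2\beta}+n^{-\delta}\big).$$

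Insert these bounds and (2.1) in (A.1). Since $Ca_n\le\eta$ eventually,

$$EU(\theta_{n+1})\le(1-ca_n)EU(\theta_n)+Ca_n\big(n^{-2\beta}+n^{-\gamma-\delta}\big).$$

Lemma A.1 gives (3.1).

*Step 2: the linearization error.* Assume (B2) from now on. Let $W=Uh(U)$, where $h$ is nondecreasing and smooth on $(0,\infty)$, with $h(u)=\sqrt u$ for $u\le1/4$ and $h(u)=1$ for $u\ge1$. Then $W$ equals $\|\theta\|^3$ near the origin, is a multiple of $\|\theta\|^2$ outside a ball, and is smooth and positive in between. Hence $W$ is $C^2$, it lies between two positive multiples of $\|\theta\|^2\wedge\|\theta\|^3$, and

$$\|\nabla W\|\le C\,W/\|\theta\|\le C\|\theta\|^2,\qquad\|\nabla^2W\|\le C(1\wedge\|\theta\|).$$

Since $h'\ge0$, (2.1) gives $\nabla W\cdot g\ge2\mu W$. Moreover,

$$|\nabla W\cdot B_n|\le\eta W+C\|B_n\|^3.$$

Indeed, the first term suffices when $\|\theta\|$ exceeds a large fixed multiple of $\|B_n\|$, and the second suffices otherwise.

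For $F=W$, we have $L_n\le C\zeta_n$, where $\zeta_n=1\wedge(\|\theta_n\|+a_n\|\psi_n\|)$. By Step 1, $\zeta_n\to0$ in probability, so (B2) gives $E[\zeta_n\|\xi_n\|^2]=o(n^{-\delta})$. Step 1 also gives $E\|g(\theta_n)+B_n\|^2=O(n^{-\kappa})$. Thus (A.1) becomes

$$EW(\theta_{n+1})\le(1-ca_n)EW(\theta_n)+a_n\big[O(n^{-3\beta}+n^{-\gamma-\kappa})+o(n^{-\gamma-\delta})\big].$$

Here $3\beta>q$ because $\beta>1-\gamma$, and $\gamma+\kappa>q$ because $\gamma>1/2$. Lemma A.1 gives $EW(\theta_n)=o(n^{-q})$.

*Step 3: the constants.* By (A5), $\theta\cdot g(\theta)\ge\lambda\|\theta\|^2-CW(\theta)$ for all $\theta$. Squaring (1.1) and using Step 2, we obtain

$$\begin{aligned}m_{n+1}&=E\|\theta_n-a_n(g(\theta_n)+B_n)\|^2+a_n^2E\|\xi_n\|^2\\&\le(1-2\lambda a_n)m_n+a_n\big[2K_\beta n^{-\beta}\sqrt{m_n}+K_\delta n^{-\gamma-\delta}+o(n^{-q})\big].\end{aligned}$$

Let $y_n$ be the sum of the two explicit terms in (3.2). Note that $\lambda_n$ is nondecreasing, with a positive limit. From

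$$2K_\beta n^{-\beta}\sqrt{m_n}\le\lambda_nm_n+K_\beta^2n^{-2\beta}/\lambda_n\quad\text{and}\quad(2\lambda-\lambda_n)a_n=\lambda_na_n+\kappa/n,$$

we get

$$m_{n+1}\le(1-\kappa/n-\lambda_na_n)m_n+\lambda_na_ny_n+o(a_nn^{-q}).$$

Next, $\lambda_{n+1}/\lambda_n=1+o(1/n)$, and each term of $y_n$ either has exponent $\kappa$ or is $o(n^{-\kappa})$. Therefore $y_{n+1}=(1-\kappa/n)y_n+o(n^{-\kappa-1})$. Subtracting, and using $n^{-\kappa-1}\le a_nn^{-q}$, gives

$$m_{n+1}-y_{n+1}\le\big(1-(2\lambda-\lambda_n)a_n\big)(m_n-y_n)+o(a_nn^{-q}).$$

We have $2\lambda-\lambda_n\ge\lambda$, and $2\lambda-\lambda_n=\lambda+\kappa/2>\kappa$ if $\gamma=1$. Lemma A.1, applied to $(m_n-y_n)^+$, yields $m_n\le y_n+o(n^{-q})$. Since $y_{n+1}\le y_n$, (3.2) follows. □

**Proof of Corollary 3.3.** Choose $c$ and $\mu$ as above, ignoring $\lambda_\infty$. In the proof of Proposition 2.1, use the compact set $K=\{0<\|\theta\|\le R:\rho(\theta)\le0\}$. Multiply $\chi(\alpha)$ by a smooth, compactly supported function equal to 1 for $\|\theta\|\le R+1$. The resulting $U$ and $W$ have the same growth bounds as before, and (2.1) holds for $\|\theta\|\le R$.

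In Steps 1–3, multiply each one-step expansion by $I_n$ before taking expectations. The term linear in $\xi_n$ still has mean zero, since $I_n$ is $\mathcal F_n$-measurable. Since $I_{n+1}\le I_n$, the same recursive inequalities hold for $E[I_nU(\theta_n)]$, $E[I_nW(\theta_n)]$, and $E[I_n\|\theta_n\|^2]$, with $I_n\zeta_n$ in place of $\zeta_n$. □

## Appendix 2: Details on the examples.

**Example 1.1.** Let $s^2=2\sum_ka_k^2$. By Kolmogorov's maximal inequality, the event $A=\{\sup_m|\sum_{k=2}^ma_k\xi_k|\le s\}$ has probability at least $1/2$. It is independent of $\theta_2=-\xi_1$.

Put $R_n=(\ln n)^{1/3}$. For large $n$, we have $g\le1/n$ on $[R_n,\infty)$. On $A\cap\{\theta_2\ge R_n+s+1\}$, induction on $m$ gives

$$\theta_m=\theta_2-\sum_{k=2}^{m-1}a_kg(\theta_k)-\sum_{k=2}^{m-1}a_k\xi_k\ge R_n,\qquad2\le m\le n.$$

Hence, for large $n$,

$$E\theta_n^2\ge\tfrac12P[\theta_2\ge R_n+s+1]\ge\exp\big(-C(\ln n)^{2/3}\big),$$

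which decreases more slowly than any negative power of $n$.

**Example 4.1.** Since $g(\theta)\le\ell\theta+2$,

$$\theta_{n+1}+2/\ell\ge(1-\ell/n)(\theta_n+2/\ell).$$

Thus $\theta_n+2/\ell\ge n^{-\ell}\theta_1/C$. It follows that $E\theta_n^2\ge P[\theta_n\ge1]\ge n^{-\ell p}/C$, where $\ell p<1$.

**Example 4.2.** We have $\ell\le g(\theta)/\theta\le2$ and $E|\xi_n|=1/n$. So $E|\theta_{n+1}|\le(1-\ell a_n)E|\theta_n|+a_n/n$ for large $n$, and Lemma A.1 gives $E|\theta_n|=O(1/n)$. Since $\theta g(\theta)\le\ell\theta^2+2|\theta|$,

$$m_{n+1}\ge(1-2\ell a_n)m_n+a_n^2-Ca_n/n.$$

Hence $x_n=(a_n/(2\ell)-m_n)^+$ satisfies $x_{n+1}\le(1-2\ell a_n)x_n+Ca_n/n$. By Lemma A.1, $m_n\ge n^{-\gamma}/(2\ell)-O(1/n)$.

**Example 4.3.** Here $\lambda_n=\lambda-\beta n^{\gamma-1}$. The sequence $t_n=n^{-\beta}/\lambda_n$ satisfies

$$(1-\lambda a_n)t_n+a_nn^{-\beta}=(1-\beta/n)t_n=t_{n+1}+o(n^{-\beta-1}).$$

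Thus $|\theta_{n+1}-t_{n+1}|\le(1-\lambda a_n)|\theta_n-t_n|+o(n^{-\beta-1})$ for large $n$. Lemma A.1 gives $\theta_n=t_n+o(n^{-\beta-1+\gamma})$. The claim follows by squaring, since $t_{n+1}^2-t_n^2=O(n^{-2\beta-1})=o(n^{-q})$.
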